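\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{ass}{A\hspace{-3pt}}

\title{Robust Principal Component Analysis:\\ Two Spare Components Remove the Bad Local Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) is easy to compute because all local optima of its objective are global. Robust objectives, such as the Median of Means (MoM), lose this property. Their guarantees concern a global optimum, while outliers can create local optima elsewhere. This paper shows that the difficulty disappears when two more components are fitted than are wanted. We maximize the average of $\log(1+\|\Pi_Vx_i\|^2/\tau)$ over subspaces $V$ of dimension $d+2$. Every local maximum then yields a $d$-dimensional subspace with minimax optimal excess risk. The result holds in a separable Hilbert space, under a finite fourth moment, with exponential confidence and against adversarial outliers. Gradient ascent from a random start therefore attains the optimal rate. We also determine the cost of using fewer spare components. For $d=1$, contamination level $\varepsilon$ and data of norm at most $R$, the best guarantee that a smooth monotone invariant criterion can give at all its local maxima has order $(\varepsilon R)^{2/3}$, $\sqrt{\varepsilon\log(\varepsilon R^4)}$ and $\sqrt\varepsilon$, each capped at one, with zero, one and two spare components respectively.
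\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes observations $x_1,\dots,x_N$ by the $d$-dimensional subspace $V$ that minimizes the reconstruction error
\begin{equation}\label{pca}
\frac1N\sum_{i=1}^N\|x_i-\Pi_Vx_i\|^2,
\end{equation}
where $\Pi_V$ is the orthogonal projector onto $V$. The problem is not convex, but all its local minima are global, so it can be solved by local steps from a random start. Its weakness is statistical: a single bad observation can dictate the answer.

The classical remedy is to replace \eqref{pca} by a robust criterion \cite{lichen}. Paul, Chakraborty and Das \cite{pcd} use the median of the reconstruction errors of $L$ blocks of the data, and call the method MoMPCA. They prove that its global minimizer has excess risk $O(\sqrt{\mu_4(L+d)/N})$ in any separable Hilbert space, where $\mu_4$ is the fourth moment of the norm of an inlier. They compute the estimator by projected gradient steps, and leave convergence for future work. The same gap runs through the literature on robust criteria: the theorem is about a global optimum, and the algorithm searches for a local one. The PCA algorithms with dimension-free guarantees against adversarial outliers rely instead on iterative filtering or semidefinite programming. Cheng et al.\ \cite{cdgs} asked whether standard first-order methods can replace such tools in robust estimation.

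We ask whether a robust criterion can keep the property that makes \eqref{pca} tractable. Is there one whose local optima are \emph{all} statistically optimal, wherever the outliers lie? The answer depends on the number of components fitted. Our contributions are as follows.

\begin{itemize}
\item \textbf{Two spare components suffice.} Let $\cO$ be the set of outliers, and let $\nu^2\le\mu_4$ bound the fourth moment of the norm of every $d$-dimensional projection of an inlier. With probability $1-\delta$, every second-order critical point of a logarithmic criterion on $(d+2)$-dimensional subspaces yields a $d$-dimensional subspace with excess risk of order at most
\begin{equation}\label{rate}
\nu\sqrt{\frac{|\cO|+\log(1/\delta)}{N}}+\sqrt{\frac{d\,\nu\sqrt{\mu_4}}{N}}
\end{equation}
(Theorem~\ref{main}). This rate is minimax optimal (Theorem~\ref{minimax}). At $\nu^2=\mu_4$ it has the order of the MoMPCA bound. For standard Gaussian inliers in $\R^p$, it replaces the factor $p$ in the contamination term of that bound by $d$.

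\item \textbf{Fewer do not suffice.} For $d=1$ we determine, up to absolute constants, the best guarantee that a smooth monotone invariant criterion can give at all its local maxima. Relative to the optimal rate, the loss is polynomial in the radius of the data with no spare component, and the square root of a logarithm with one (Theorem~\ref{sharp}).

\item \textbf{Local search attains the optimal rate.} Gradient ascent from a random start converges almost surely to a point satisfying \eqref{rate}. With added curvature steps, the rate is attained in polynomially many iterations (Propositions~\ref{conv} and~\ref{time}).
\end{itemize}

Section~\ref{method} describes the estimator and its computation. Section~\ref{theory} proves the risk bounds, Section~\ref{spare} treats the number of spare components, and Section~\ref{concl} concludes.

\textbf{Notations:} $\cH$ is a real separable Hilbert space of dimension at least $d+2$, and $\cV_k$ is the set of its $k$-dimensional subspaces. We write $t_V(x)=\|\Pi_Vx\|^2$, $(x\otimes y)z=\ip yz x$ and $Pf=\int f\,dP$. Operators carry the Hilbert--Schmidt norm and inner product, and $\preceq$ is the semidefinite order. $P_N$ is the empirical measure of the observed data. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

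\subsection{Related Works}

Maximizing a robust measure of the spread of projected data is the projection pursuit approach of Li and Chen \cite{lichen}. A version based on the Cauchy likelihood was proposed by Fayomi et al.\ \cite{cauchy}, who study its influence function. Logarithmic criteria for PCA are therefore not new. For inliers on or near a subspace, Maunu et al.\ \cite{mzl} prove that the landscape of least absolute deviations is well behaved near that subspace, and Lerman et al.\ \cite{irls} prove global convergence of reweighted least squares. Both impose conditions on the outliers relative to the inliers.

Polynomial-time PCA with arbitrary outliers was studied in \cite{xcm,kong,jlt,dkpp,deflation}. The closest statistical result is Theorem~4 of Jambulapati et al.\ \cite{deflation}, with which we compare in Section~\ref{real}. The covariance estimators of \cite{az,or} give the optimal rate for $d=1$ under bounded kurtosis, but are not known to be efficiently computable. The landscape theorems for robust mean estimation in \cite{cdgs,zjs,ort} concern a spectral function of $N$ sample weights. Our variable is the subspace itself, and our objective is a sample average.

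Adding columns to remove bad local optima, and averaging the second-order condition over those columns, are ideas from low-rank semidefinite programming \cite{bbv}. Two extra columns also appear in the work of McRae and Boumal \cite{mb} on synchronization. Our concentration argument uses Gaussian perturbations in the manner of Catoni \cite{catoni} and Giulini \cite{giulini}.

\subsection{Motivation and a Proof of Concept Result}

A few outliers can place a local minimum of the MoMPCA objective almost anywhere.

\begin{proposition}\label{momtrap}
Fix the data and a partition into an odd number of blocks of equal size at least $2d$. Let $V_0\in\cV_d$ be a subspace at which the block errors are distinct. By replacing $2d$ observations, one can create a strict local minimum of the median block error arbitrarily close to $V_0$.
\end{proposition}

\begin{proof}
Let $v_1,\dots,v_d$ be an orthonormal basis of $V_0$. In the block that is the median at $V_0$, replace $2d$ points by $Kv_j\pm z$. Choose $z\perp V_0$ so that the error of this block at $V_0$ is unchanged. Its total error is now
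\[
f_K(V)=2K^2\tr(\Pi_{V_0}\Pi_{V^\perp})+\tr(S\,\Pi_{V^\perp}),
\]
where $S\succeq0$ does not depend on $K$. For large $K$, the operator $2K^2\Pi_{V_0}+S$ has a gap after its $d$th eigenvalue, so $f_K$ has a unique minimizer $V_K$. Since $f_K(V_K)\le\tr(S\,\Pi_{V_0^\perp})$, we get $V_K\to V_0$, and then $f_K(V_K)\to\tr(S\,\Pi_{V_0^\perp})$. For large $K$, the block is therefore still the median in a neighbourhood of $V_K$.
\end{proof}

These outliers are large, and the median is not smooth. One might hope to repair the objective by smoothing it and discounting large observations. Theorem~\ref{sharp} shows that, for invariant sample averages, such repairs fall short unless $V$ is enlarged.

\section{PCA with Spare Components}\label{method}

\subsection{Problem Setup}

Fix a scale $\tau>0$. The proposed estimator seeks a local maximum of
\begin{equation}\label{obj}
F(V)=\frac\tau N\sum_{i=1}^N\log\Big(1+\frac{t_V(x_i)}\tau\Big),\qquad V\in\cV_{d+2}.
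\end{equation}
It is useful to embed \eqref{obj} in a family with $m-1$ spare components, $m\in\{1,2,3\}$. Let $\tP$ be a probability measure supported on $\{\|x\|^2\le T\tau\}$. Put
\[
\Gamma_m(t)=\int_0^t(1+s)^{-m/2}\,ds,\qquad \Lambda_3=2,\qquad \Lambda_m=2+2\Gamma_m(T)\quad(m=1,2),
\]
and define $\psi_m$ on $[0,T]$ by
\begin{equation}\label{family}
\psi_m(0)=0,\qquad \frac1{\psi_m'(t)}=(1+t)^{m/2}\Big(1-\frac{\Gamma_m(t)}{\Lambda_m}\Big).
\end{equation}
For $V\in\cV_{d+m-1}$, let
\[
F(V)=\tau\,\tP\psi_m(t_V/\tau),\qquad M_V=\tP\big[\psi_m'(t_V/\tau)\,x\otimes x\big].
\]
The $d$-dimensional output $W(V)\subseteq V$ is the span of $d$ leading eigenvectors of the compression of $M_V$ to $V$. Since $\psi_3(t)=\log(1+t)$ for every $T$, the case $m=3$, $\tP=P_N$ is \eqref{obj}.

Replacing $x$ by $x/\sqrt\tau$ reduces everything to $\tau=1$. We use these units in the formulas below and in the proofs.

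For a linear map $Z:V\to V^\perp$, let $V_Z=\{v+Zv:v\in V\}$. These subspaces form a chart around $V$. With $y=\Pi_Vx$ and $z=x-y$,
\begin{equation}\label{chart}
\begin{aligned}
t_{V_Z}(x)&=\big\|(I+Z^*Z)^{-1/2}(y+Z^*z)\big\|^2\\
&=t_V(x)+2\ip{Zy}z+\|Z^*z\|^2-\|Zy\|^2+O(\|Z\|^3).
\end{aligned}
\end{equation}
Hence $F(V_Z)=F(V)+2\ip{G_V}Z+S_V(Z)+o(\|Z\|^2)$, where
\begin{equation}\label{derivs}
\begin{aligned}
G_V&=\tP\big[\psi_m'(t_V)\,z\otimes y\big]=\Pi_{V^\perp}M_V\Pi_V,\\
S_V(Z)&=\tP\Big[\psi_m'(t_V)\big(\|Z^*z\|^2-\|Zy\|^2\big)+2\psi_m''(t_V)\ip{Zy}z^2\Big].
\end{aligned}
\end{equation}
We call $V$ \emph{$\gamma$-critical} if $\|G_V\|\le\gamma$ and $S_V(Z)\le\gamma\|Z\|^2$ for all $Z$. Every local maximum is $0$-critical. For general $\tau$, the terms $G_V$ and $S_V$ are defined by the same expansion of $F$, so $\gamma$ has the units of $\tau$.

\subsection{Optimization}

Algorithm~\ref{algo} is gradient ascent on \eqref{obj}. It has the form of the MoMPCA iteration, with smooth weights in place of the indicator of the median block. It runs in any finite-dimensional subspace $\cH_0$ of dimension at least $d+2$ that contains the data, so it can be implemented from the Gram matrix. By \eqref{derivs}, a component of $Z$ orthogonal to $\cH_0$ can only decrease $S_V(Z)$. A point that is $\gamma$-critical in $\cH_0$ is thus $\gamma$-critical in $\cH$.

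\begin{algorithm}[ht]
\caption{Robust PCA with two spare components}\label{algo}
\begin{algorithmic}
\State \textbf{Input}: $x_1,\dots,x_N$, rank $d$, scale $\tau$, step size $\eta$.
\State Draw a uniformly random $(d+2)$-dimensional subspace $V$ of $\cH_0$.
\Repeat
\State $M_V\gets\frac1N\sum_{i}\big(1+t_V(x_i)/\tau\big)^{-1}x_i\otimes x_i$
\State $V\gets(I+\eta M_V)V$
\Until{convergence}
\State \textbf{Output}: $W(V)$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{conv}
For every data set and every sufficiently small $\eta>0$, the iterates of Algorithm~\ref{algo} converge almost surely to a $0$-critical point of \eqref{obj}.
\end{proposition}

\begin{proof}
Let $B_V\succeq0$ be the compression of $M_V$ to $V$. The update $\mathcal T$ sends $V$ to $V_Z$, with $Z=\eta G_V(I+\eta B_V)^{-1}$. For small $\eta$, uniformly in $V$, we have $\|Z\|\le\eta\|G_V\|$ and $\ip{G_V}Z\ge\eta\|G_V\|^2/2$. Taylor's formula then gives
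\[
F(\mathcal TV)-F(V)\ge\tfrac12\eta\|G_V\|^2\ge\tfrac12\|G_V\|\,\|Z\|.
\]
So each increase of $F$ is at least a constant times the gradient norm times the step length, and the iterate does not move if $F$ does not increase. For an analytic function, such a sequence converges whenever it has an accumulation point. This is the \L{}ojasiewicz argument of \cite{ama}, which is local and applies in a chart. The Grassmannian of $\cH_0$ is compact, so the iterates converge, and the limit has $G_V=0$.

At a point with $G_V=0$, differentiation in the chart gives
\[
D\mathcal T(Z)=Z+\eta\,\mathcal S(Z)(I+\eta B_V)^{-1},
\]
where $\mathcal S$ is the self-adjoint operator of the quadratic form $S_V$. Right multiplication by $(I+\eta B_V)^{-1}$ is positive definite. Hence $D\mathcal T$ has an eigenvalue larger than one unless $S_V\le0$.

For small $\eta$, the map $\mathcal T$ is $C^1$-close to the identity, so its differential is everywhere invertible. For such a map, the set of starting points that converge to a fixed point with an eigenvalue of modulus larger than one has measure zero \cite[Theorem 2]{lee}.
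\end{proof}

\subsection{Centering}

Our results concern the second moment operator, which is the covariance for centered inliers. If the mean is unknown, one can use the differences $(x_{2i}-x_{2i-1})/\sqrt2$. This halves the sample size, preserves the covariance and does not increase the number of outliers. The fourth moments of the differences are at most four times the central fourth moments of the inliers.

\subsection{Time Complexity}

In $\R^p$, one iteration of Algorithm~\ref{algo} costs $O(Npd+pd^2)$ operations. To bound the number of iterations, we also allow steps along the leading eigenvector of $S_V$.

\begin{proposition}\label{time}
Suppose $\|x_i\|^2\le T\tau$ for all $i$, with $T\ge1$, and let $0<\gamma\le\tau$. From any starting point, gradient and curvature steps reach a $\gamma$-critical point of \eqref{obj} in $O\big((T\tau/\gamma)^3\log(1+T)\big)$ iterations.
\end{proposition}

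\begin{proof}
Let $\|Z\|=1$ and $0\le s\le1$. The first three derivatives in $s$ of the vector $(I+s^2Z^*Z)^{-1/2}(y+sZ^*z)$ have norm at most $C\|x\|$. The first three derivatives of $v\mapsto\log(1+\|v\|^2)$ are bounded by $C$ as multilinear forms. So the second and third derivatives of $s\mapsto F(V_{sZ})$ are bounded by $K_2=CT$ and $K_3=CT^{3/2}$, with $C\ge1$.

If $\|G_V\|>\gamma$, take $Z=G_V/\|G_V\|$ and $s=\gamma/K_2$. This increases $F$ by at least $\gamma^2/K_2$. If instead $S_V(Z)>\gamma$ for a unit $Z$, choose its sign so that $\ip{G_V}Z\ge0$, and take $s=\gamma/K_3$. This increases $F$ by at least $\gamma^3/(2K_3^2)$. The claim follows because $0\le F\le\log(1+T)$.
\end{proof}

\section{Theoretical Properties}\label{theory}

\subsection{Notation and Setup}

Let $P$ be the law of the inliers. The excess reconstruction risk of $W\in\cV_d$ is
\[
\risk(W)=\sup_{U\in\cV_d}Pt_U-Pt_W .
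\]
We make the following assumptions.

\begin{ass}\label{a1}
The data are obtained from an i.i.d.\ sample $X_1,\dots,X_N\sim P$ by replacing the points indexed by $\cO$ with arbitrary vectors. Both $\cO$ and the replacements may depend on the whole sample.
\end{ass}
\begin{ass}\label{a2}
$P\|x\|^4\le\mu_4$ and $Pt_U^2\le\nu^2$ for all $U\in\cV_d$, where $0<\nu^2\le\mu_4$. We put $\beta=\sqrt{\mu_4}/\nu$.
\end{ass}
\begin{ass}\label{a3}
$L\ge|\cO|+\log(3/\delta)+d\beta$, where $\delta\in(0,1)$, and $\tau=\nu\sqrt{N/L}$.
\end{ass}

Assumption A\ref{a2} only requires a finite fourth moment, since $\nu^2=\mu_4$ is always allowed. The parameter $L$ plays the role of the number of blocks in MoMPCA. A subspace $V$ of dimension at most $d+2$ is an orthogonal sum of three subspaces of dimension at most $d$. By the triangle inequality in $L^2(P)$,
\begin{equation}\label{nine}
Pt_V^2\le9\nu^2 .
\end{equation}

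\subsection{Bounds at Second-Order Critical Points}

The first theorem is deterministic, and it makes no distinction between inliers and outliers.

\begin{theorem}\label{det}
Let $\tau=1$ and $m\in\{1,2,3\}$. Let $V\in\cV_{d+m-1}$ be $\gamma$-critical, and put $W=W(V)$. Then, for every $U\in\cV_d$,
\begin{equation}\label{key}
\tP\frac{t_U}{(1+t_V)^3}\le\tP\min\{t_W,2\Lambda_m\}+\tP\min\{2t_V^2,2\Lambda_m\}+3d\gamma .
\end{equation}
\end{theorem}

On points with small projections, \eqref{key} compares $t_U$ with $t_W$ up to quadratic terms, with leading constant one on both sides. Any other point contributes a nonnegative amount to the left side, and at most $4\Lambda_m$ times its mass to the right side.

\begin{proof}
Write $\Lambda=\Lambda_m$, $w=\psi_m'$ and $\omega(t)=w(t)+\frac2m\,t\,w'(t)$.

\emph{Step 1: the weights.} By \eqref{family}, the function $v=1/w$ satisfies
\[
v'(t)=\frac{m\,v(t)}{2(1+t)}-\frac1\Lambda .
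\]
We claim that $0\le v'\le1$ on $[0,T]$. For $m=3$ we have $v'=1$. For $m\le2$ the upper bound is immediate, and the lower bound is equivalent to
\[
\Lambda-\Gamma_m(t)\ge\tfrac2m(1+t)^{1-m/2}.
\]
The right side equals $1$ for $m=2$ and $2+\Gamma_1(t)$ for $m=1$. The left side is at least $2+\Gamma_m(t)$, which proves the claim.

It follows that $w'\le0$. Substituting $w'=-v'w^2$ gives $\omega=w/(1+t)+2tw^2/(m\Lambda)$. Therefore
\begin{equation}\label{weights}
\frac1{1+t}\le w\le1,\qquad \frac w{1+t}\le\omega\le w,\qquad \frac{tw^2}\omega\le\frac{m\Lambda}2\le2\Lambda .
\end{equation}
From now on, $w$ and $\omega$ are evaluated at $t_V(x)$.

\emph{Step 2: the second-order condition.} Let $\theta_1\ge\dots\ge\theta_{d+m-1}$ be the eigenvalues of the compression of $M_V$ to $V$, with orthonormal eigenvectors $v_j$. Then $\sum_{j\le d}\theta_j=\tP[w\,t_W]$. For a unit vector $u\perp V$, formula \eqref{derivs} gives
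\[
\gamma\ge S_V(u\otimes v_j)=\tP\Big[\ip zu^2\big(w+2w'(t_V)\ip y{v_j}^2\big)\Big]-\theta_j .
\]
Average over the $m$ indices $j=d,\dots,d+m-1$. Since $w'\le0$, $\sum_j\ip y{v_j}^2\le t_V$ and $\theta_j\le\theta_d$, we obtain
\begin{equation}\label{second}
\tP[\omega\,z\otimes z]\preceq(\theta_d+\gamma)\Pi_{V^\perp}.
\end{equation}

\emph{Step 3: combining the two conditions.} The gradient controls the cross terms $z\otimes y$ with weight $w$, whereas \eqref{second} has the smaller weight $\omega$. To reconcile them, put $\kappa=(w^2-\omega^2)/\omega\ge0$. For all real $A$ and $B$,
\[
(w+\kappa)A^2+2wAB+\omega B^2-\frac{\omega^2}w(A+B)^2=\frac{w-\omega}{w\omega}\big((w+\omega)A+\omega B\big)^2\ge0 .
\]
Apply this with $A=\ip y\cdot$ and $B=\ip z\cdot$, and integrate. By \eqref{second},
\begin{align*}
\tP\Big[\frac{\omega^2}w\,x\otimes x\Big]
&\preceq\Pi_VM_V\Pi_V+(\theta_d+\gamma)\Pi_{V^\perp}+\tP[\kappa\,y\otimes y]+G_V+G_V^*\\
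&\preceq(\theta_d+\gamma)I+\sum_{j\le d}(\theta_j-\theta_d)\,v_j\otimes v_j+\tP[\kappa\,y\otimes y]+G_V+G_V^* .
\end{align*}
Taking the trace against $\Pi_U$, and using $\|\Pi_U\|=\sqrt d$, yields
\[
\tP\Big[\frac{\omega^2}w\,t_U\Big]\le\tP[w\,t_W]+\tP[\kappa\,t_V]+3d\gamma .
\]

It remains to apply \eqref{weights}. First, $\omega^2/w\ge(1+t_V)^{-3}$. Next, both $w\,t_W$ and $\kappa\,t_V$ are at most $t_Vw^2/\omega\le2\Lambda$. Finally, $w\le1$ and
\[
\kappa=w\Big(\frac w\omega-\frac\omega w\Big)\le(1+t_V)-\frac1{1+t_V}\le2t_V. \qedhere
\]
\end{proof}

\textbf{Remark: Why two spare components?} The function $g(y)=\psi_m(\|y\|^2)$ on $\R^m$ has Laplacian $2m\omega$. The last part of \eqref{weights} says that $\|\nabla g\|^2\le\Lambda\,\Delta g$, that is, $e^{-g/\Lambda}$ is superharmonic. Nonconstant positive superharmonic functions exist on all of $\R^m$ only for $m\ge3$. This is why $\Lambda_3$ is a constant, while $\Lambda_1$ and $\Lambda_2$ grow with the radius of the data. The same fact underlies Stein's phenomenon \cite{brown,stein}.

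\subsection{Uniform Concentration Bounds}

We next control the terms of \eqref{key} through the bounded functions $\phi_V=1-e^{-t_V}$. They satisfy
\begin{equation}\label{phi}
t_V-\tfrac12t_V^2\le\phi_V\le\min\{t_V,1\}\le2\phi_V .
\end{equation}

\begin{theorem}\label{conc}
Assume A\ref{a1}--A\ref{a3}, in units with $\tau=1$, and put $\alpha=L/N=\nu^2$. With probability at least $1-\delta$, every subspace $V$ of dimension at most $d+2$ satisfies
\[
|P_N\phi_V-Pt_V|\le C\alpha\qquad\text{and}\qquad P_N\phi_V^2\le C\alpha .
\]
On the same event, both bounds hold after the observations with $\|x\|^2>\beta$, or any subset of them, are replaced by zero.
\end{theorem}

\begin{proof}
Put $b(x)=\|x\|^2/\beta$, so that $Pb^2\le\alpha$. Let $\pi_0$ be the law of a sequence $\xi$ of independent standard Gaussians. For an orthonormal basis $(e_j)$ of $\cH$, set $\Xi(x)=\sum_j\xi_j\ip x{e_j}$, with value zero where the series diverges. Define
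\[
f_\xi(x)=\mathbf 1\{b(x)\le1\}\Big(1-e^{b(x)}\cos\big(\sqrt{2/\beta}\;\Xi(x)\big)\Big).
\]
Then $|f_\xi|\le4$ and $|f_\xi|\le2b+3\Xi^2/\beta$.

For $\lambda\in\{1,2\}$ and an orthonormal basis $(v_j)$ of $V$, let $\pi=\pi_{V,\lambda}$ have density with respect to $\pi_0$ proportional to
\[
\exp\Big(\frac{\lambda\beta}{2(1+\lambda\beta)}\sum_j\Xi(v_j)^2\Big).
\]
This multiplies the variance of each $\Xi(v_j)$ by $1+\lambda\beta$ and leaves $\Xi$ unchanged on $V^\perp$. Under $\pi$, the variable $\Xi(x)/\sqrt\beta$ is thus centered Gaussian with variance $b+\lambda t_V$. Using \eqref{nine}, we get
\begin{gather*}
\int f_\xi\,d\pi=\mathbf 1\{b\le1\}\big(1-e^{-\lambda t_V}\big),\qquad
\int Pf_\xi^2\,d\pi\le C\,P(b^2+t_V^2)\le C\alpha,\\
\mathrm{KL}(\pi,\pi_0)=\tfrac12\dim V\,\big(\lambda\beta-\log(1+\lambda\beta)\big)\le3d\beta\le3L .
\end{gather*}

Let $P_N^0$ be the empirical measure of the clean sample. Since $e^s\le1+s+4s^2$ for $|s|\le4$, for each $\xi$ and each sign,
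\[
\E\exp\Big(\pm N(P_N^0-P)f_\xi-4NPf_\xi^2\Big)\le1 .
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-2\delta/3$, the $\pi_0$-integrals of both exponentials are at most $3/\delta$. On this event we apply the variational inequality $\int\Phi\,d\pi\le\mathrm{KL}(\pi,\pi_0)+\log\int e^\Phi d\pi_0$. It gives, for all $V$ and $\lambda$ at once,
\[
\Big|(P_N^0-P)\big[\mathbf 1\{b\le1\}(1-e^{-\lambda t_V})\big]\Big|\le C\alpha .
\]

Next, $P(b>1)\le\alpha$, so $\E\exp(NP_N^0(b>1))\le e^{2L}$. Hence $P_N^0(b>1)\le3\alpha$ with probability at least $1-\delta/3$. The functions $1-e^{-\lambda t_V}$ take values in $[0,1]$. Removing the indicator, inserting the outliers and zeroing large observations therefore each cost at most $C\alpha$. Thus
\[
\big|(P_N-P)(1-e^{-\lambda t_V})\big|\le C\alpha,\qquad\lambda=1,2.
\]
The first claim follows from \eqref{nine} and \eqref{phi}. The second follows from the identity $\phi_V^2=2(1-e^{-t_V})-(1-e^{-2t_V})$ and the bound $P\phi_V^2\le9\alpha$.
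\end{proof}

Theorems~\ref{det} and~\ref{conc} together give the main result.

\begin{theorem}\label{main}
Under A\ref{a1}--A\ref{a3}, the following holds with probability at least $1-\delta$. For all $\gamma\ge0$, every $\gamma$-critical point $V\in\cV_{d+2}$ of \eqref{obj} satisfies
\[
\risk\big(W(V)\big)\le C\nu\sqrt{\frac LN}+3d\gamma .
\]
In particular, the bound holds with $\gamma=0$ at every local maximum and, for small $\eta$, almost surely at the limit of Algorithm~\ref{algo}.
\end{theorem}

\begin{proof}
Take $\tau=1$, and apply \eqref{key} with $m=3$, $\Lambda_3=2$ and $\tP=P_N$. Since $(1+t_V)^{-3}\ge(1-\phi_V)^3\ge1-3\phi_V$, the integrand on the left is at least
\[
\phi_U(1-3\phi_V)\ge\phi_U-\tfrac32(\phi_U^2+\phi_V^2).
\]
On the right, \eqref{phi} gives $\min\{t_W,4\}\le\phi_W+16\phi_W^2$ and $\min\{2t_V^2,4\}\le16\phi_V^2$. On the event of Theorem~\ref{conc}, it follows that $Pt_U\le Pt_W+C\alpha+3d\gamma$ for all $U\in\cV_d$. In the original units, $\alpha$ becomes $\tau L/N=\nu\sqrt{L/N}$.
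\end{proof}

The bound is attained in polynomially many iterations, however large the outliers are. We may assume $L\le N$, since always $\risk\le\nu$. Then $\beta\le N$, and Theorem~\ref{conc} allows us to replace all observations with $\|x\|^2>N\tau$ by zero. Proposition~\ref{time}, with $T=N$ and $\gamma=\tau/N$, now gives excess risk at most $C\nu\sqrt{L/N}$ after $O(N^6\log N)$ steps.

The next theorem shows that no estimator does better. It uses standard constructions.

\begin{theorem}\label{minimax}
Let $\dim\cH=\infty$, let $\delta$ be at most a small absolute constant, and allow $n_0$ outliers. For every estimator $\widehat W\in\cV_d$, there are a centered $P$ satisfying A\ref{a2} and a contamination such that, with probability greater than $\delta$,
\[
\risk(\widehat W)\ge c\,\nu\min\bigg\{1,\sqrt{\frac{n_0+\log(1/\delta)+d\beta}N}\bigg\}.
\]
\end{theorem}

\begin{proof}
It suffices to treat the three terms separately. Let $E_1\perp E_2$ belong to $\cV_d$. Under $P_j$, let $x$ be uniform on the sphere of radius $(\nu^2/q)^{1/4}$ in $E_j$ with probability $q$, and zero otherwise. Both laws satisfy A\ref{a2}. The two excess risks of any $W\in\cV_d$ sum to at least $\nu\sqrt q$. So for one of the two laws, the estimator applied to an all-zero sample has excess risk at least $\nu\sqrt q/2$ with probability at least $1/2$.

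For $q=\min\{1/2,n_0/(2N)\}$, Markov's inequality shows that the adversary can produce the all-zero sample with probability at least $1/2$. For $q=\min\{1/2,\log(1/\delta)/(4N)\}$, that sample occurs without contamination with probability at least $\sqrt\delta$. This gives the first two terms.

For the third, we use the following result of \cite{cmw,vulei}, as stated in \cite[Theorem 1]{wahl}. Consider centered Gaussian laws on $\R^p$ whose covariance has eigenvalue $\lambda$ on an unknown $d$-dimensional subspace $E$, and eigenvalue $\lambda'\in(0,\lambda)$ on $E^\perp$. Then every estimator satisfies
\[
\sup_E\E\|\Pi_{\widehat W}-\Pi_E\|^2\ge c\min\Big\{\frac{d(p-d)\lambda\lambda'}{N(\lambda-\lambda')^2},\,d,\,p-d\Big\}.
\]
Embed $\R^p$ in $\cH$, and take
\[
p=\lceil2d\beta\rceil,\qquad\lambda'=\frac\nu{11d},\qquad\lambda=\lambda'\Big(1+\min\big\{1,\sqrt{(p-d)/N}\big\}\Big).
\]
Gaussian vectors satisfy $\E\|x\|^4\le3(\E\|x\|^2)^2$, so A\ref{a2} holds. We may assume $\widehat W\subseteq\R^p$, because projecting it onto $\R^p$ and completing it to dimension $d$ cannot increase its risk. The displayed lower bound is at least $cd$, and $\|\Pi_{\widehat W}-\Pi_E\|^2\le2d$. So for some $E$, this squared distance exceeds $cd$ with probability at least $c$. Finally, $\risk(\widehat W)=\frac12(\lambda-\lambda')\|\Pi_{\widehat W}-\Pi_E\|^2$.
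\end{proof}

\subsection{Inference for Real Vector Spaces}\label{real}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=P[x\otimes x]\ne0$, and let
\[
D=\frac{d\,\tr\Sigma}{\lambda_1+\dots+\lambda_d}.
\]
In $\R^p$ we have $D\le p$.

\begin{corollary}\label{kurt}
Assume A\ref{a1} with $|\cO|\le\varepsilon N$, and suppose that $P\ip xu^4\le K^2(P\ip xu^2)^2$ for all $u$. For a suitable $\tau$, with probability at least $1-\delta$, every $0$-critical point $V$ of \eqref{obj} satisfies
\[
\frac{\tr(\Sigma\,\Pi_{W(V)})}{\lambda_1+\dots+\lambda_d}\ge1-CK\sqrt{\varepsilon+\frac{D+\log(3/\delta)}N}.
\]
\end{corollary}

\begin{proof}
By the triangle inequality in $L^2(P)$, assumption A\ref{a2} holds with $\nu=K(\lambda_1+\dots+\lambda_d)$ and $\sqrt{\mu_4}=K\tr\Sigma$. Then $d\beta=D$, and Theorem~\ref{main} applies with $L=\varepsilon N+\log(3/\delta)+D$.
\end{proof}

\textbf{Remark: Comparison with filtering.} For fixed $K$, the algorithm of \cite[Theorem 4]{deflation} reaches relative error $O(\sqrt\varepsilon)$ from order $\varepsilon^{-3/2}(p\log p+\log(1/\delta))$ observations. Corollary~\ref{kurt} needs order $\varepsilon^{-1}(D+\log(1/\delta))$. Their algorithm runs in nearly linear time, which is much better than our bound on the number of iterations.

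\textbf{Remark: Choice of $\tau$.} Given $L$, the scale $\nu$ need not be known. Run the method on any grid that contains a value $\tau$ between $\nu\sqrt{N/L}$ and twice that number. For each output $W$, discard the $\lceil C_1L\rceil$ largest values of $t_W(x_i)$, and let the score of $W$ be the sum of the others divided by $N$. For a large absolute constant $C_1$, the output with the highest score satisfies the bound of Theorem~\ref{main}.

To see this, multiply $\nu$ and $\sqrt{\mu_4}$ by a common factor in $[1,2]$ so that A\ref{a3} holds for that $\tau$, and take $\tau=1$. By Theorem~\ref{conc}, at most $4NP_N\phi_W^2\le C_1L$ observations have $t_W>1$. By \eqref{phi}, the score then lies between $P_N\phi_W-C\alpha$ and $P_N(\phi_W+2\phi_W^2)$. So it is within $C\alpha$ of $Pt_W$, uniformly in $W$.

\section{The Number of Spare Components}\label{spare}

Could a better criterion do without the spare components? We answer this for $d=1$, at the population level, with $\dim\cH=\infty$.

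A function of $(x,V)$ that is invariant under simultaneous orthogonal transformations depends only on $t_V(x)$ and $\|x\|$. Call $\psi(t,r)$ a \emph{criterion} if, for each $r$, it is nondecreasing and $C^2$ in $t\in(0,r^2)$. Examples are PCA ($\psi=t$), spherical PCA ($t/r^2$), $\ell_1$ projection pursuit ($\sqrt t$) and least absolute deviations ($-\sqrt{r^2-t}$). Each may be multiplied by any nonnegative function of the norm. Given an inlier law $P$ and an outlier law $Q$, consider
\[
F(V)=\int\psi\big(t_V(x),\|x\|\big)\,d\big((1-\varepsilon)P+\varepsilon Q\big),\qquad V\in\cV_k .
\]
Call $(P,Q)$ \emph{admissible} if both laws are supported in the ball of radius $R$, and $P$ is centered with $P\ip xu^4\le1$ for every unit vector $u$. For isotropic data, $R^2$ plays the role of the dimension.

\begin{theorem}\label{sharp}
Let $d=1$, $0<\varepsilon\le1/2$, $R\ge18\,\varepsilon^{-1/4}$ and $k\in\{1,2,3\}$. Put
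\[
\cE_1=\min\big\{1,(\varepsilon R)^{2/3}\big\},\qquad
\cE_2=\min\Big\{1,\sqrt{\varepsilon\log(\varepsilon R^4)}\Big\},\qquad
\cE_3=\sqrt\varepsilon .
\]
\begin{itemize}
\item[(a)] Take the criterion $\tau\psi_k(t/\tau)$, with $\tau=1/\cE_k$ and $T=R^2/\tau$. For every admissible pair, every local maximum $V\in\cV_k$ satisfies $\risk(W(V))\le C\cE_k$.
\item[(b)] Take any criterion, which may depend on $\varepsilon$, $R$ and $k$. There are an admissible pair and a local maximum $V\in\cV_k$ such that every line $W\subseteq V$ satisfies $\risk(W)\ge c\,\cE_k$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\cE=\cE_k$. The assumption on $R$ gives $\sqrt\varepsilon\le\cE\le1$.

\medskip
\emph{Part (a).} Apply Theorem~\ref{det} with $m=k$ to the mixture. Drop the outliers on the left of \eqref{key}, and bound their contribution on the right by $4\Lambda_k\varepsilon$. For the inliers, use $(1+t)^{-3}\ge1-3t$ and \eqref{nine}. In the original units, this gives
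\[
\risk(W(V))\le\frac{27}\tau+8\Lambda_k\varepsilon\tau .
\]
We may assume $\cE<1$, since $\risk\le1$. We have $T=R^2\cE\ge1$, and $T\le\varepsilon R^4$ when $k=2$. Hence
\[
\Lambda_1\le6R\sqrt{\cE_1},\qquad\Lambda_2\le C\log(\varepsilon R^4),\qquad\Lambda_3=2.
\]
In each case $\Lambda_k\varepsilon\tau\le C\cE$.

\medskip
\emph{Part (b).} Fix orthonormal vectors $e_1,\dots,e_k,u,f_1,f_2,\dots$, and let $V$ be the span of $e_1,\dots,e_k$. Put
\[
\rho(r)=\psi(r^2,R),\qquad g(y)=\rho(\|y\|)\quad(y\in V),\qquad\Delta\rho=\rho''+\frac{k-1}r\rho'.
\]
Then $\rho'\ge0$, and the average of $\nabla^2g(re_j)$ over $j\le k$ is $(\Delta\rho(r)/k)I$.

\emph{Step 1: reduction to $k+1$ dimensions.} We specify $P$ and $Q$ through finitely supported laws of $(y,h)\in V\times\R$. Each atom is either $(0,0)$, or has $y\ne0$ and $\|y\|^2+h^2<R^2$. The atom $(0,0)$ is sent to $x=0$, which adds a constant to $F$. Every other atom is sent to
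\[
x=\sigma(y+hu)+\sigma'\sqrt{R^2-\|y\|^2-h^2}\;f_J,
\]
where $\sigma,\sigma'$ are random signs and $J$ is uniform on $\{1,\dots,n\}$, all independent. These points have norm exactly $R$, and the resulting laws are centered. For a unit vector $v$,
\begin{equation}\label{adm}
P\ip xv^4\le8P\big(\|y\|^2+h^2\big)^2+8R^4/n .
\end{equation}

Let $\tP$ be the mixture restricted to the nonzero atoms, and put $A=\tP[\nabla g(y)\otimes y]$. Every atom contributes a positive semidefinite term to $A$. Write $Z=u\otimes b+Z'$, where $b\in V$ and the range of $Z'$ is orthogonal to $u$. By \eqref{chart} and the symmetry of the signs, the first derivative of $F$ at $V$ in the direction $Z$ is $\ip{\tP[h\nabla g(y)]}b$. The second derivative is at most
\[
\big\langle\big(\tP[h^2\nabla^2g(y)]-A\big)b,\,b\big\rangle+\Big(\frac{R^2}n\max\|\nabla^2g(y)\|-\lambda_{\min}(A)\Big)\|Z'\|^2,
\]
where the maximum is over the nonzero atoms. So $V$ is a strict local maximum for large $n$, provided that
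\begin{equation}\label{trap}
\tP[h\nabla g(y)]=0,\qquad A\succ0,\qquad\tP[h^2\nabla^2g(y)]\prec A .
\end{equation}

\emph{Step 2: parameters.} Let $a=\max_{[1,2]}\rho'$, attained at $r_1$. Set $r_0=2\cE^{-1/2}$ and $q=c_0\cE$, where $c_0$ is a small absolute constant. Then
\[
X:=R/r_0\ge\tfrac12(\varepsilon R^4)^{1/4}\ge9 .
\]
Below, $j$ is uniform on $\{1,\dots,k\}$, and all unspecified mass is placed at $(0,0)$. In every case $P(\|y\|^2+h^2)^2\le Cqr_0^2=4Cc_0$. By \eqref{adm}, the pair is admissible for small $c_0$ and large $n$.

Suppose first that $a=0$. Let $P$ put mass $q$ at $(\frac32e_1,2)$, and let $Q=\delta_0$. Then $F$ is constant near $V$, and every line in $V$ has excess risk at least $4q$.

From now on let $a>0$. In both remaining cases, $P$ puts total mass $q$ on the points $(r_1e_j,0)$. This ensures that $A\succeq(1-\varepsilon)(qa/k)I$.

\emph{Step 3: the case where $\Delta\rho(r)\le a/20$ for some $r\in[r_0,2r_0]$.} Such a criterion discounts heavy-tailed inliers too much. Let $P$ also put total mass $q/r_0^2$ on the points $(re_j,\pm4r_0)$, with equally likely signs, and let $Q=\delta_0$. The gradient in \eqref{trap} vanishes by symmetry, and
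\[
\tP[h^2\nabla^2g]=(1-\varepsilon)\frac{16q\,\Delta\rho(r)}kI\preceq\frac45(1-\varepsilon)\frac{qa}kI\prec A .
\]
The inlier variance is $16q$ along $u$, and at most $8q$ along any line in $V$. So every such line has excess risk at least $8q$.

\emph{Step 4: the case where $\Delta\rho>a/20$ on $[r_0,2r_0]$.} We find a radius at which outliers can change the gradient while adding little curvature. The function $\Phi(r)=r^{k-1}\rho'(r)$ is nonnegative and satisfies $\Phi'=r^{k-1}\Delta\rho$. Hence $\Phi(2r_0)\ge ar_0^k/20$.

Let $Y=X/2$, $\sqrt X$ or $3$, for $k=1$, $2$ or $3$ respectively, and put $\mathcal I=\int_2^Ys^{1-k}ds$. Then $3\le Y\le X/2$ and $\mathcal I\,Y^{k-1}\le X$. In the three cases, $\mathcal I\ge X/4$, $\mathcal I\ge c\log(\varepsilon R^4)$ and $\mathcal I=1/6$. Each of these gives $\varepsilon r_0^2\mathcal I\ge c\,\cE$. So for small $c_0$,
\begin{equation}\label{qsmall}
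400\,q\le\varepsilon r_0^2\,\mathcal I .
\end{equation}

Put $\kappa=\varepsilon/(20qa)$. We claim that $\Delta\rho(r)\le\kappa\rho'(r)^2$ for some $r\in[2r_0,Yr_0]$. Otherwise $\Phi$ is positive and increasing on this interval, and $(1/\Phi)'<-\kappa r^{1-k}$. Integration gives
\[
\frac{20}{ar_0^k}\ge\frac1{\Phi(2r_0)}>\kappa\,r_0^{2-k}\,\mathcal I,
\]
which contradicts \eqref{qsmall}. Let $r_3$ be the smallest such $r$. Since $\Phi$ increases on $[2r_0,r_3]$,
\[
\rho'(r_3)\ge\frac{ar_0}{20\,Y^{k-1}} .
\]

By the mean value theorem, some $r_2\in(1,2)$ has $\rho''(r_2)=\rho'(2)-\rho'(1)\le a$. Also $\rho'(r_2)/r_2\le a$, so $\nabla^2g(r_2e_1)\preceq aI$. Let $P$ also put mass $q$ at $(r_2e_1,\frac12)$. This atom contributes $\zeta e_1$ to the gradient in \eqref{trap}, where
\[
\zeta=\tfrac12(1-\varepsilon)q\rho'(r_2)\in[0,qa/2].
\]
Under $Q$, let $y=r_3e_j$. Let $h=-H$ when $j=1$, and $h=\pm H$ with equal probabilities otherwise, where
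\[
H=\frac{k\zeta}{\varepsilon\rho'(r_3)}\le\frac{30\,qY^{k-1}}{\varepsilon r_0}\le\frac3{40}\,r_0\,\mathcal I\,Y^{k-1}\le\frac{3R}{40}.
\]
These atoms are allowed because $r_3\le R/2$. They contribute $-\zeta e_1$ to the gradient, which therefore vanishes. Their contribution to $\tP[h^2\nabla^2g]$ is
\[
\frac{\varepsilon H^2\Delta\rho(r_3)}kI\preceq\frac{k\zeta^2\kappa}\varepsilon I\preceq\frac{3qa}{80}I .
\]
Consequently,
\[
A-\tP[h^2\nabla^2g]\succeq\Big((1-\varepsilon)\Big(\frac13-\frac14\Big)-\frac3{80}\Big)qa\,I\succ0,
\]
and \eqref{trap} holds.

It remains to bound the excess risk. The best line in $V$ is spanned by $e_1$. In the plane of $e_1$ and $u$, the inlier covariance has entries $\Sigma_{11}\le8q$, $\Sigma_{1u}\ge q/2$ and $\Sigma_{uu}=q/4$. Its larger eigenvalue $\lambda$ is at most $33q/4$, and satisfies $(\lambda-\Sigma_{11})(\lambda-\Sigma_{uu})=\Sigma_{1u}^2$. So every line in $V$ has excess risk at least $\lambda-\Sigma_{11}\ge q/33$.
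\end{proof}

\textbf{Remark: Local and global maxima.} The extra loss for $k\le2$ comes from local maxima alone. For $k=1$, take the criterion $\tau(1-e^{-t/\tau})$ with $\tau=\varepsilon^{-1/2}$. Its objective is uniformly within $2\sqrt\varepsilon$ of $(1-\varepsilon)Pt_V$. Its global maxima therefore have excess risk $O(\sqrt\varepsilon)$, for every $R$.

\section{Conclusion}\label{concl}

Robust criteria for PCA generally have bad local optima, and their statistical guarantees need not apply to the point that an algorithm returns. Fitting two spare components with a logarithmic criterion closes this gap. Every second-order critical point attains the minimax excess risk under a fourth moment assumption and adversarial contamination, in any separable Hilbert space. Already for one principal component, no smooth monotone invariant criterion achieves this with fewer spare components.

The results have limits. The rate \eqref{rate} is optimal over the moment class, but it does not improve in the presence of an eigengap. The lower bound in Theorem~\ref{sharp} is for $d=1$, and it shows that bad local maxima exist without saying how often a random start reaches them. Our iteration bound is a large polynomial, and we report no experiments. Whether Algorithm~\ref{algo} can match the running time of filtering methods remains open.

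\end{document}
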